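# The Reach of Diffusion Blend: Tight Worst-Case Limits for Scheduled and Feedback Blending

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion Blend imitates a diffusion model fine-tuned at a new KL weight by combining the backward drifts of models fine-tuned at other weights. We determine how much this method can gain, in the worst case, from more models and better combination weights. We assume rewards in $[0,1]$, exactly fine-tuned models, the continuous-time stochastic sampler started from pure noise, and bounded weights that sum to one.

For a single reward, let the models have inverse KL weights $\theta_1,\dots,\theta_n$, let the target be $\theta$, and put $\mathfrak B=\prod_j\tanh(|\theta-\theta_j|/4)$. For any bound on the weights, we construct an instance on which every deterministic schedule of weights has KL error $\Omega(\mathfrak B^2)$, even if it is tuned to the instance. Explicit constant weights achieve $O(\mathfrak B^2)$ on all instances once $\mathfrak B$ is below a universal constant.

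For feedback weights, which may depend on the sampled trajectory and on the models' normalizing constants, we find the worst-case error exactly, for any number of rewards. The two classes are exponentially separated. To reach a target at distance $L\to\infty$ beyond all the models with small fixed error, schedules need $\Theta(e^{L/2})$ models, whereas feedback needs $(\tfrac12+o(1))L$.

## 1 Introduction

Fine-tuning a diffusion model for a reward requires choosing a KL regularization weight $\alpha$, and changing that choice normally means training again. Cheng et al. (2025) proposed Diffusion Blend to avoid this cost. Their DB-KLA algorithm approximates the model for weight $\alpha/\lambda$ by running the backward diffusion with drift $(1-\lambda)f^{\rm pre}+\lambda f^{(r,\alpha)}$. They allow $\lambda>1$, so the user can ask for weaker regularization than was used in training. Their DB-MPA algorithm blends models for different rewards in the same way.

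Their analysis bounds the drift error at a point by instance-dependent quantities. It gives no lower bound and does not say whether other weights would do better. Later work describes this error as difficult to quantify (Zhang et al., 2026) and observes degradation when $\lambda$ is well above one (Manujith et al., 2026).

There are three natural ways to improve the method: store models at more KL weights, vary the blending weights with the noise level, or let them react to the sample being generated. This leads to the following question.

*Given any collection of fine-tuned models, how close can the best blend come to the model that the user requests, and how many models does it take to extrapolate the KL weight?*

We answer this question in the worst case, for bounded rewards, exact models, bounded weights and the continuous-time stochastic sampler. Error is the KL divergence of the output distribution from the target. Our contributions are as follows.

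- **Schedules.** For one reward, we prove a lower bound of order $\mathfrak B^2$ for every placement of the models. It covers all deterministic schedules within a given bound, including signed schedules chosen after seeing the instance. When $\mathfrak B$ is small, explicit constant weights match it up to a universal factor (Theorem 1).
- **Feedback.** For trajectory-dependent weights and any number of rewards, we give the exact worst-case error. The optimal rule uses the models' normalizing constants and no extra network evaluations (Theorem 2).
- **Extrapolation.** Suppose all models have KL weight at least $\alpha$, and let $L=(\lambda-1)/\alpha\ge1$. Schedules need $\Theta(e^{L/2}\log(1/\varepsilon))$ models for small error $\varepsilon$. For fixed $\varepsilon$ and $L\to\infty$, feedback has a sharp threshold at $L/2$ models (Theorem 3).

## 2 Related Work

*Inference-time realignment:* DeRa (Liu et al., 2024) adjusts the KL weight of a language model by mixing logits. Diffusion Blend (Cheng et al., 2025), the closest work to ours, and DeRaDiff (Manujith et al., 2026) do this for diffusion models. Zhang et al. (2026) prove that blending is exact for a modified, step-level objective. We keep the original objective, for which we know of no earlier matching upper and lower bounds.

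*Guidance and its bias:* Linear combinations of scores generally fail to sample the corresponding product of densities (Du et al., 2023; Bradley and Nakkiran, 2024; Chidambaram et al., 2024). Varying the guidance weight over time often helps in practice (Kynkäänniemi et al., 2024). Our lower bound treats all bounded schedules and any number of models at once.

*Density tracking and correctors:* Skreta et al. (2025a) sample mixtures of diffusion models by tracking their densities along the trajectory. Koulischer et al. (2025) derive a feedback guidance weight from an additive relation between two models. Our feedback rule uses this mechanism. What we add is its exact optimality and its separation from schedules. Particle correctors (Skreta et al., 2025b; Mattar and Freedman, 2026) reweight many trajectories and fall outside our setting.

*Mathematical tools:* Interpolation with products of hyperbolic tangents is classical for functions analytic in a strip (see Sugihara, 2003). The constant $1/2$ in Theorem 3 reflects the restricted range of weighted polynomials (Mhaskar and Saff, 1985). We also use a moment argument of Khasminskii (1959) and the duality between approximation and moment matching familiar from statistical lower bounds (Wu and Yang, 2016).

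## 3 Preliminaries and Problem Formulation

**Fine-tuned models:** An *instance* is a law $p^{\rm pre}$ on some $\mathbb R^d$ with finite second moment, together with a measurable reward $r:\mathbb R^d\to[0,1]^m$. For $\theta\in\mathbb R^m$, let
$$p_\theta(dx)=\frac{e^{\theta\cdot r(x)}\,p^{\rm pre}(dx)}{\mathcal Z_\theta},\qquad \mathcal Z_\theta=\mathbb E_{p^{\rm pre}}\,e^{\theta\cdot r}.$$
We call $\theta$ the *strength*. For $m=1$ and $\theta=\lambda/\alpha>0$, the law $p_\theta$ maximizes $\mathbb E_q r-(\alpha/\lambda)\mathrm{KL}(q\|p^{\rm pre})$. The suboptimality of any $q$ is $\mathrm{KL}(q\|p_\theta)/\theta$. We therefore call $\mathrm{KL}(q\|p_\theta)$ the *error* of $q$.

**Backward diffusion:** Write the forward process as $x_t=\sqrt{\gamma_t}\,x_0+\sqrt{1-\gamma_t}\,\epsilon$. Set $s=\gamma_t/(1-\gamma_t)$ and $Y_s=s\,x_t/\sqrt{\gamma_t}$. The backward SDE for $p_\theta$ becomes
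$$dY_s=D_\theta(Y_s,s)\,ds+dW_s,\qquad Y_0=0,\quad 0\le s<\infty.$$
Its path law $P_\theta$ is that of $sX$ plus an independent Brownian motion, with $X\sim p_\theta$. The denoiser $D_\theta$ is the conditional mean of $X$ given $Y_s$ (Montanari, 2023). The output is $X=\lim_{s\to\infty}Y_s/s$. Starting at $s=0$ expresses the usual assumption that sampling starts from pure noise.

**Blends:** A *library* is a list of distinct strengths $\theta_1,\dots,\theta_n$, none equal to the target $\theta$. The pre-trained model, if used, is the member with strength $0$. A *blend* runs
$$dY_s=\sum_{j=1}^n c_j(s)\,D_{\theta_j}(Y_s,s)\,ds+dW_s,\qquad \sum_jc_j(s)=1, \tag{1}$$
and $q$ denotes its output law. Because the weights sum to one, blending denoisers is the same as blending scores or the original drifts.

The blend is *$M$-bounded* if $|c_j(s)|\le M$ always. It is a *schedule* if the $c_j$ are deterministic measurable functions of $s$. It is a *feedback blend* if they are arbitrary predictable functions of the path. Every bounded blend is well defined (Appendix A.1). DB-KLA is the constant schedule $(1-\lambda,\lambda)$ on the library $(0,1/\alpha)$.

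**Notation:** Put $a_j=\theta_j-\theta$. Unless marked otherwise, expectations are under the target law $P=P_\theta$, and $W=Y-\int D_\theta\,ds$. A subscript $s$ means conditioning on the path up to time $s$. For bounded $\varphi$, the filtering equation is $d\,\mathbb E_s\varphi(X)=\mathrm{Cov}_s(X,\varphi(X))\cdot dW_s$. Together with Bayes' rule, it gives
$$H^j_s:=\mathbb E_s e^{a_j\cdot r},\qquad u_j:=D_{\theta_j}-D_\theta=\frac{\mathrm{Cov}_s(X,e^{a_j\cdot r})}{H^j_s},\qquad dH^j_s=H^j_s\,u_j\cdot dW_s. \tag{2}$$
The drift error of a blend is $\Delta_s=\sum_jc_j(s)u_j$.

**Problem: Optimal Blending.** *For a given library and target, what is the smallest error that schedules, or feedback blends, can guarantee on every instance?*

## 4 Limits of Diffusion Blending

We begin with one reward ($m=1$) and define
$$\mathfrak B=\prod_{j=1}^n\tanh\frac{|\theta-\theta_j|}{4}.$$
All proofs are in Appendix A.

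Binary rewards show where this product comes from. Suppose $r\in\{0,1\}$, and let $y_s=\mathbb E_s[2r-1]$. Then $H^j_s$ is a constant multiple of $1+y_s\tanh(a_j/2)$. By (2),
$$\Delta_s\cdot dW_s=g_{c(s)}(y_s)\,dy_s,\qquad g_c(y):=\sum_j\frac{c_j}{y+\coth(a_j/2)}. \tag{3}$$
The library limits how small this rational function can be.

**Lemma 1.** *If $\sum_jc_j=1$, then $\int_{-1}^1g_c(y)^2(1-|y|)\,dy\ge\frac\pi4\mathfrak B^2$.*

For general rewards, the next lemma reduces the upper bound to a scalar inequality.

**Lemma 2.** *Let $c$ be constant weights summing to one, and let $0\le\epsilon<1$. For a law $\nu$ on $[0,1]$, put*
$$\psi_\nu(\rho)=\sum_jc_j\frac{e^{a_j\rho}}{\int e^{a_j\rho'}\nu(d\rho')}.$$
*If $|\psi_\nu'|\le\epsilon$ on $[0,1]$ for every $\nu$, then $\mathrm{KL}(q\|p_\theta)\le\epsilon^2/(8(1-\epsilon))$ on every instance.*

**Theorem 1 (Schedules).** *There are universal constants $c_0,C_0>0$ such that the following holds for $m=1$, every library and every target.*

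*(a) For every $M\ge1$, there is an instance with finitely supported $p^{\rm pre}$ and a $\{0,1\}$-valued reward on which every $M$-bounded schedule satisfies*
$$\mathrm{KL}(q\|p_\theta)\ge c_0\mathfrak B^2.$$

*(b) If $\mathfrak B\le c_0$, then the constant weights $c_j=\tilde c_j/\sum_k\tilde c_k$, where*
$$\tilde c_j=\operatorname{sech}^8\!\Big(\frac{\theta-\theta_j}4\Big)\prod_{k\ne j}\frac{\tanh((\theta-\theta_k)/4)}{\tanh((\theta_j-\theta_k)/4)}, \tag{4}$$
*satisfy $\mathrm{KL}(q\|p_\theta)\le C_0\mathfrak B^2$ on every instance.*

The instance in (a), including its dimension, depends on the library, the target and $M$. The constant $c_0$ does not.

*Remark 1.* Lemma 1 alone does not give (a). Drift errors at different times can cancel in the output. A schedule can also try to put its error, at each time, where the sampler is unlikely to be. Our instance prevents cancellation by recording a discretized path of $y_s$ in the output. A random-walk estimate then shows that the path meets the error with constant probability, however the schedule moves it.

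*Remark 2.* If $\alpha\ge4\max\{\lambda,|1-\lambda|\}$, then DB-KLA itself has error at most $5\lambda^2(1-\lambda)^2/\alpha^4$ (Appendix A.3). In this regime, Theorem 1(a) shows that no bounded schedule of its two models improves the worst case by more than a constant factor.

*Remark 3.* Theorem 1 also covers two-reward preferences $wr_1+(1-w)r_2$. Take $r=(1+r_1-r_2)/2$, $\theta=2w/\alpha$, and the base law proportional to $p^{\rm pre}e^{r_2/\alpha}$. Every one-reward instance arises this way, with $r_1=r$ and $r_2=1-r$. For the two models of DB-MPA, $\mathfrak B=\tanh\frac{w}{2\alpha}\tanh\frac{1-w}{2\alpha}$.

### 4.1 Feedback variant

Now allow any $m\ge1$. Define
$$\delta=\min_{b\in\mathbb R^n}\ \max_{\rho\in[0,1]^m}\Big|1-\sum_jb_je^{a_j\cdot\rho}\Big|. \tag{5}$$
Distinct exponentials are linearly independent and positive, so $0<\delta<1$. Put
$$\kappa=\frac{1+\delta}{1-\delta},\qquad A=\frac{\kappa\log\kappa}{\kappa-1},\qquad \chi=A-1-\log A.$$
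Then $1<A<\kappa$. Moreover, $\chi\sim\delta^2/2$ as $\delta\to0$, and $\chi\sim\log\kappa$ as $\delta\to1$.

**Feedback Blend Algorithm:** Let $b$ attain (5). Run (1) with
$$c_j(s)=\frac{b_j\mathcal Z_{\theta_j}e^{I_j(s)}}{\sum_kb_k\mathcal Z_{\theta_k}e^{I_k(s)}},\qquad I_j(s)=\int_0^sD_{\theta_j}\cdot dY-\frac12\int_0^s|D_{\theta_j}|^2\,ds'. \tag{6}$$
The integrals use only the denoiser outputs already needed for blending. For one reward and $\theta_j>0$, the number $\theta_j^{-1}\log\mathcal Z_{\theta_j}$ is the optimal value of the $j$-th fine-tuning objective.

**Theorem 2 (Feedback).** *Fix $m\ge1$, a library and a target.*

*(a) The weights (6) are bounded by a constant independent of the instance, and give $\mathrm{KL}(q\|p_\theta)\le\chi$ on every instance.*

*(b) For every $M\ge1$ and $\eta>0$, there is a finitely supported instance in $\mathbb R^2$ on which every $M$-bounded feedback blend has $\mathrm{KL}(q\|p_\theta)\ge\chi-\eta$.*

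*Remark 4.* For the two models of DB-MPA at $w=1/2$, symmetry and convexity let us take $b_1=b_2$. This gives $\kappa=\cosh\frac1{2\alpha}$ and $\delta=\tanh^2\frac1{4\alpha}=\mathfrak B$. For large $\alpha$, feedback therefore gains at most a constant factor on this library. Its advantage appears with larger libraries.

## 5 Extrapolating the KL Weight

Let $m=1$, and suppose that fine-tuning is available only at KL weights of at least $\alpha$. The library then lies in $[0,1/\alpha]$. The user requests weight $\alpha/\lambda$ with $\lambda>1$, which lies at distance $L=(\lambda-1)/\alpha$ beyond this interval.

Let $n_{\rm sch}(L,\varepsilon)$ be the smallest size of such a library for which, for some finite $M$, every instance admits an $M$-bounded schedule with error at most $\varepsilon$. Define $n_{\rm fb}(L,\varepsilon)$ in the same way for feedback blends.

**Theorem 3 (Exponential separation).** *The following hold uniformly in $\alpha>0$.*

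*(a) For $L\ge1$ and $\varepsilon$ below a universal constant, $n_{\rm sch}(L,\varepsilon)=\Theta\big(e^{L/2}\log(1/\varepsilon)\big)$.*

*(b) For each fixed $\varepsilon>0$, $n_{\rm fb}(L,\varepsilon)=(\frac12+o(1))L$ as $L\to\infty$. More precisely, fix $\tau>0$. If $\tau<1$, every library with at most $\tau L/2$ members has $\chi=\Omega_\tau(L)$. If $\tau>1$, some library with $\lceil\tau L/2\rceil$ members has $\chi\le e^{-\Omega_\tau(L)}$.*

*Remark 5.* Feedback also works without careful placement. Take any $n$ strengths in $[0,\theta)$, and let $E_j$ be independent standard exponential variables. The survival function of $\sum_jE_j/|a_j|$ is a linear combination of the functions $e^{a_j\rho}$. Since $|a_j|\le\theta$,
$$\delta\le\Pr\Big(\sum_jE_j/|a_j|\le1\Big)\le\Pr(\mathrm{Poisson}(\theta)\ge n).$$

**Example:** Cheng et al. (2025) use $\alpha=0.1$, rewards treated as lying in $[-2,2]$, and $\lambda$ up to $2$. After rescaling the reward to $[0,1]$, the case $\lambda=2$ has $L=40$ and $\theta=80$. Even with $10^7$ models, $\mathfrak B^2\ge1-4\cdot10^7e^{-20}>0.9$, so the lower bound for schedules has barely decreased. With any $120$ models, Remark 5 and the Chernoff bound give $\delta<2\cdot10^{-4}$. The feedback error is then below $10^{-7}$.

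## 6 Conclusions

For bounded rewards and exact continuous-time models, tuning a schedule cannot beat order $\mathfrak B^2$ in the worst case, and constant weights attain this order when it is small. Feedback has worst-case error exactly $\chi$ and extrapolates with exponentially fewer models.

The hard instances use widely separated scales, and typical image models may be easier to blend. The weights in our upper bounds can be very large, so they may amplify training and discretization errors. We have not analyzed those errors or deterministic samplers, and we report no experiments.

## References

- A. Bradley and P. Nakkiran. Classifier-free guidance is a predictor-corrector. 2024.
- E. W. Cheney. *Introduction to Approximation Theory*. McGraw-Hill, 1966.
- M. Cheng, F. Doudi, D. Kalathil, M. Ghavamzadeh and P. R. Kumar. Diffusion Blend: Inference-time multi-preference alignment for diffusion models. arXiv:2505.18547, 2025.
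- M. Chidambaram, K. Gatmiry, S. Chen, H. Lee and J. Lu. What does guidance do? A fine-grained analysis in a simple setting. NeurIPS, 2024.
- Y. Du et al. Reduce, reuse, recycle: Compositional generation with energy-based diffusion models and MCMC. ICML, 2023.
- N. Kazamaki. *Continuous Exponential Martingales and BMO*. Lecture Notes in Mathematics 1579, 1994.
- R. Z. Khasminskii. On positive solutions of the equation $\mathfrak Au+Vu=0$. *Theory Probab. Appl.*, 1959.
- F. Koulischer et al. Feedback guidance of diffusion models. 2025.
- T. Kynkäänniemi et al. Applying guidance in a limited interval improves sample and distribution quality in diffusion models. NeurIPS, 2024.
- T. Liu et al. Decoding-time realignment of language models. arXiv:2402.02992, 2024.
- R. D. S. Manujith, T. T. Teoh, K. Kawaguchi and Y. Zhang. DeRaDiff: Denoising time realignment of diffusion models. arXiv:2601.20198, 2026.
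- W. Mattar and D. Freedman. Composing and steering diffusion models with generalized Feynman-Kac correctors. arXiv:2610.40383, 2026.
- H. N. Mhaskar and E. B. Saff. Where does the sup norm of a weighted polynomial live? *Constr. Approx.*, 1985.
- A. Montanari. Sampling, diffusions, and stochastic localization. 2023.
- M. Skreta et al. The superposition of diffusion models using the Itô density estimator. ICLR, 2025a.
- M. Skreta et al. Feynman-Kac correctors in diffusion: Annealing, guidance, and product of experts. ICML, 2025b.
- M. Sugihara. Near optimality of the sinc approximation. *Math. Comp.*, 2003.
- Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*, 2016.
- Q. Zhang, D. Wang and S. Zou. Step-level denoising-time diffusion alignment with multiple objectives. arXiv:2604.14379, 2026.

## A Technical Proofs

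We first construct the law of a blend and the instances used in both lower bounds. We then prove the results in the order stated. Throughout, $\mathcal E(\Lambda)=\exp(\Lambda-\frac12\langle\Lambda\rangle)$.

### A.1 Path densities and separated scales

By (2), $d\log H^j=u_j\cdot dW-\frac12|u_j|^2ds$. The process $\log H^j$ stays in an interval of length $\|a_j\|_1$. Hence, for every stopping time $T$,
$$\mathbb E_T\int_T^\infty|u_j|^2ds\le2\|a_j\|_1.$$

We use the following result (Kazamaki, 1994, Theorems 2.3 and 3.1). Suppose a continuous martingale $\Lambda$ starts at zero and satisfies $\mathbb E_T[\langle\Lambda\rangle_\infty-\langle\Lambda\rangle_T]\le K$ for all stopping times $T$. Then $\mathcal E(\Lambda)$ is a uniformly integrable martingale bounded in $L^p$ for some $p>1$. Both $p$ and the bound depend only on $K$.

By Girsanov's theorem, an $M$-bounded blend therefore has path law
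$$Q=Z_\infty P,\qquad Z=\mathcal E\Big(\int\Delta\cdot dW\Big).$$
In particular, its output exists almost surely. We use two facts repeatedly.

**(U)** For a fixed library, target and $M$, the variables $Z_s$ are bounded in some $L^p(P)$ with $p>1$, uniformly over times, instances and blends.

**(S)** Let $\Lambda,\Lambda'$ be sequences of continuous martingales started at zero, with bounded expected brackets. If $\langle\Lambda-\Lambda'\rangle_\infty\to0$ in probability, then $\log\mathcal E(\Lambda)_\infty-\log\mathcal E(\Lambda')_\infty\to0$ in probability.

Fact (S) holds because a continuous martingale tends to zero in probability when its bracket does, and $|\langle\Lambda\rangle^{1/2}-\langle\Lambda'\rangle^{1/2}|\le\langle\Lambda-\Lambda'\rangle^{1/2}$.

Our instances have the following form. Let $\xi$ have a fixed, finitely supported law on $\mathbb Z^d$, and let $r$ be a fixed function of $\xi$. For $R>1$, define
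$$X=(R^{-1}\xi_1,\dots,R^{-d}\xi_d),\qquad p_\theta=\mathrm{Law}(X),\qquad p^{\rm pre}\propto e^{-\theta\cdot r}p_\theta. \tag{7}$$
Put $s_0=0$ and $s_k=R^{2k+1}$ for $1\le k\le d$.

**Lemma 3.** *Let $R\to\infty$, choosing any $M$-bounded blend for each $R$.*

*(i) For every function $\varphi$, $\mathbb E_{s_k}\varphi(\xi)-\mathbb E[\varphi(\xi)\mid\xi_{\le k}]\to0$ in probability.*

*(ii) Suppose $\tilde Z>0$ has mean one and $\log Z_{s_k}-\log\tilde Z\to0$ in probability. Then the laws of $\xi_{\le k}$ under $Q$ and $\tilde ZP$ differ by $o(1)$ in total variation.*

*Proof.* At time $s_k$, the likelihood of a candidate $z$ relative to the true $\xi$ is
$$\prod_i\exp\Big(\sqrt{t_i}\,(z_i-\xi_i)\epsilon_i-\tfrac12t_i(z_i-\xi_i)^2\Big),\qquad t_i=R^{2(k-i)+1},$$
where the $\epsilon_i$ are independent standard Gaussians. This tends to $\mathbf 1\{z_{\le k}=\xi_{\le k}\}$, which proves (i).

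For (ii), both densities have mean one, so (U) gives
$$\mathbb E|Z_{s_k}-\tilde Z|=2\,\mathbb E\big[Z_{s_k}(1-\tilde Z/Z_{s_k})^+\big]\to0.$$
For any function $\varphi$ of $\xi_{\le k}$, part (i) and (U) give
$$\mathbb E[Z_\infty\varphi]-\mathbb E[Z_{s_k}\varphi]=\mathbb E[Z_\infty(\varphi-\mathbb E_{s_k}\varphi)]\to0.\qquad\square$$

Because the blend may change with $R$, limits proved in this way are uniform over the class of blends considered.

### A.2 Proof of Lemma 1

Let
$$\zeta_j=\tanh(a_j/4),\qquad B(\zeta)=\prod_j\frac{\zeta-\zeta_j}{1-\zeta_j\zeta}. \tag{8}$$
Then $|B|=1$ on the unit circle and $|B(0)|=\mathfrak B$. Substitute $y=-(\zeta+\zeta^{-1})/2$. Since $\coth(a_j/2)=(\zeta_j+\zeta_j^{-1})/2$,
$$g_c(y)=\sum_j\frac{2c_j\zeta_j\zeta}{(\zeta-\zeta_j)(1-\zeta_j\zeta)}.$$
The function $F(\zeta)=(1-\zeta^2)^{3/2}B(\zeta)g_c(y)/\zeta$ is therefore analytic in the unit disc and continuous on its closure. Since $\sum_jc_j=1$, we have $F(0)=-2B(0)$. The mean-value inequality for $|F|^2$ gives
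$$4\mathfrak B^2\le\frac8\pi\int_0^\pi g_c(-\cos\phi)^2\sin^3\phi\,d\phi=\frac8\pi\int_{-1}^1g_c(y)^2(1-y^2)\,dy.$$
Finally, $1-y^2\le2(1-|y|)$. $\square$

### A.3 Proof of Lemma 2 and Remark 2

For $\rho\in[0,1]$, let $F_s(\rho)=\mathbb E_s\mathbf 1\{r>\rho\}$ and $V_s(\rho)=\mathrm{Cov}_s(X,\mathbf 1\{r>\rho\})$. Then $dF_s(\rho)=V_s(\rho)\cdot dW_s$. Write $\|V_s\|^2=\int_0^1|V_s(\rho)|^2d\rho$.

Let $\nu$ be the conditional law of $r$ at time $s$. By (2),
$$\Delta_s=\mathrm{Cov}_s(X,\psi_\nu(r))=\int_0^1\psi_\nu'(\rho)V_s(\rho)\,d\rho.$$
Hence $|\Delta_s|\le\epsilon\|V_s\|$.

Set $\mathcal V=\mathbb E_Q\int_0^\infty\|V_s\|^2ds$. This is finite by (U), Hölder's inequality and the Burkholder–Davis–Gundy inequality, because each $F(\rho)$ is a $P$-martingale in $[0,1]$.

Under $Q$, the process $F(\rho)$ has drift $V(\rho)\cdot\Delta$. Itô's formula for $(F(\rho)-\frac12)^2$ gives
$$\mathbb E_Q\int|V_s(\rho)|^2ds\le\frac14+\mathbb E_Q\int|V_s(\rho)|\,|\Delta_s|\,ds.$$
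Integrating over $\rho$ yields $\mathcal V\le\frac14+\epsilon\mathcal V$. By data processing,
$$\mathrm{KL}(q\|p_\theta)\le\mathrm{KL}(Q\|P)=\frac12\mathbb E_Q\int|\Delta_s|^2ds\le\frac{\epsilon^2}{8(1-\epsilon)}.\qquad\square$$

For Remark 2, let $G(z)=e^{z\rho}/\int e^{z\rho'}\nu(d\rho')$. For real $|z|\le1$, differentiation gives $|G'|,|G''|\le G\le e$. Thus $|(zG)''|\le3e$.

With the DB-KLA weights, $\psi_\nu'(\rho)$ is the value at $0$ of the linear interpolant of $zG(z)$ at $a_1=-\lambda/\alpha$ and $a_2=(1-\lambda)/\alpha$. Since $zG(z)$ vanishes at $0$,
$$|\psi_\nu'|\le\tfrac{3e}2|a_1a_2|\le5|a_1a_2|\le\tfrac5{16}.$$
Lemma 2 with $\epsilon=5|a_1a_2|$ bounds the error by $5a_1^2a_2^2$.

### A.4 Proof of Theorem 1(a)

Let $\sigma_k$ be simple random walk started at $N$ and absorbed at $0$ and $2N$. Put
$$K=2N^2,\qquad \ell(i)=\min(i,2N-i),\qquad \mathcal X_k=\{0<i<2N:\ i\equiv N+k \bmod 2\}.$$

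**Lemma 4.** *There is a universal $\eta_0>0$ such that the following holds for all large $N$. For $0\le k<K$, let $f_k\ge0$ be a deterministic function supported on $\mathcal X_k$ with $\sum_if_k(i)\ell(i)=1$. Then $J=\sum_{k<K}f_k(\sigma_k)$ satisfies $\Pr(J\ge1/20)\ge2\eta_0$.*

*Proof.* Let $p_k(i,i')$ be the transition probabilities between interior points.

*First moment.* With $\phi=\pi/(2N)$,
$$p_k(N,i)=\frac1N\sum_{h=1}^{2N-1}\cos^k(h\phi)\sin(h\pi/2)\sin(hi\phi).$$
For $i\in\mathcal X_k$, the terms $h$ and $2N-h$ agree, and terms with even $h$ vanish. We have $|\sin(hi\phi)|\le h\sin(i\phi)$, and $\cos x\le e^{-x^2/2}$ on $[0,\pi/2]$. So, for $N^2\le k<K$ and large $N$,
$$p_k(N,i)\ge\frac2N\sin(i\phi)\Big(\cos^{K}\phi-\sum_{h\ge3}he^{-h^2\pi^2/8}\Big)\ge\frac{\ell(i)}{10N^2}.$$
The last step uses $\sin(i\phi)\ge\ell(i)/N$, the limit $\cos^K\phi\to e^{-\pi^2/4}>0.08$, and the fact that the sum is below $10^{-4}$. Hence $\mathbb EJ\ge1/10$.

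*Second moment.* We claim that, for a universal $C_1$,
$$\sum_{k\ge0}\max_{i'}\frac{p_k(i,i')}{\ell(i')}\le C_1\quad\text{for all }i. \tag{9}$$
Split the maximum according to the endpoint nearer to $i'$, and remove absorption at the other endpoint. It then suffices to bound $\sum_k\max_{i'}p_k^+(i,i')/i'$, where $p^+$ is the kernel absorbed only at $0$.

Let $\pi_u(h)$ be the probability that a free walk has displacement $h$ after $u$ steps. Put $u=k+1$. Reflection and the identity $\pi_k(h-1)-\pi_k(h+1)=2h\pi_u(h)/u$ give
$$p_k^+(i,i')=\pi_k(i'-i)-\pi_k(i'+i)=\sum_h\frac{2h}u\pi_u(h).$$
The sum runs over $h=|i-i'|+1,|i-i'|+3,\dots,i+i'-1$. There are $\min(i,i')$ such values, and they add up to $ii'$.

Use the standard bound $\pi_u(h)\le Cu^{-1/2}e^{-h^2/(Cu)}$, where $C$ denotes universal constants. It has three consequences.

- In all cases, $p_k^+(i,i')/i'\le Ciu^{-3/2}$.
- If $i'\ge i/2$, then $p_k^+(i,i')/i'\le\pi_k(i'-i)/i'\le C/(i\sqrt u)$.
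- If $i'<i/2$, each of the $i'$ terms has $h>i/2$ and is at most $C/(h\sqrt u)$. Again $p_k^+(i,i')/i'\le C/(i\sqrt u)$.

Summing $C/(i\sqrt u)$ over $u\le i^2$ and $Ciu^{-3/2}$ over $u>i^2$ proves (9).

By the Markov property and (9), $\mathbb E[\sum_{k'\ge k}f_{k'}(\sigma_{k'})\mid\sigma_k]\le C_1$. Thus $\mathbb EJ^2\le2C_1\mathbb EJ$. The Paley–Zygmund inequality gives
$$\Pr(J\ge\mathbb EJ/2)\ge\frac{\mathbb EJ}{8C_1}\ge\frac1{80C_1}.\qquad\square$$

**Step 1: the instance.** Let $\xi_1,\dots,\xi_K$ be independent uniform signs, used as the steps of $\sigma$ until absorption. Let $\xi_{K+1}$ be independent of them and uniform on $\{1,\dots,2N\}$. Use construction (7) with
$$r=\mathbf 1\{\xi_{K+1}\le\sigma_K\}.$$
Then $v_k:=\sigma_k/N-1$ equals $\mathbb E[2r-1\mid\xi_{\le k}]$ for $k\le K$. We will choose $N$ first and $R$ second.

Fix an $M$-bounded schedule and write $g_s=g_{c(s)}$. By (3), $Z=\mathcal E(\int g_s(y_s)\,dy_s)$. On $[-1,1]$, we have $|g_s|,|g_s'|\le\Gamma$, where $\Gamma$ depends only on $M$ and the $a_j$. The constants in $O(\cdot)$ below depend only on $\Gamma$.

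**Step 2: an idealized law.** For $k\le K$, let $G^k_s=\mathbb E_s\xi_k$. The coordinates are independent under $P$, so this martingale depends only on coordinate $k$ of the path. It starts at $0$, stays in $(-1,1)$ and converges to $\xi_k$. Its total bracket therefore has the law of the Brownian exit time from $(-1,1)$, which has mean one and a finite exponential moment.

For an interior grid value $v$, put
$$\Lambda^{k,v}=\frac1N\int g_s(v+G^k_s/N)\,dG^k_s,\qquad Z^{k,v}=\mathcal E(\Lambda^{k,v}).$$
For $v=\pm1$, put $Z^{k,v}=1$. For large $N$, Novikov's condition holds, and Cauchy–Schwarz gives
$$\mathbb E(Z^{k,v}_\infty)^2\le\big(\mathbb Ee^{6\langle\Lambda^{k,v}\rangle_\infty}\big)^{1/2}=1+O(N^{-2}).$$
By Doob's inequality, $\|\sup_s|Z_s^{k,v}-1|\|_2=O(1/N)$.

Define $\beta_k(v)=\mathbb E[Z^{k,v}_\infty\xi_k]$, so $\beta_k(\pm1)=0$. For interior $v$,
$$\beta_k(v)=\frac1N\mathbb E\int Z_s^{k,v}g_s(v+G_s^k/N)\,d\langle G^k\rangle_s=\frac{\bar g_k(v)}N+O(N^{-2}), \tag{10}$$
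where
$$\bar g_k=g_{\bar c^k},\qquad \bar c^k=\int_0^\infty c(s)\,d\,\mathbb E\langle G^k\rangle_s.$$
The measure $d\,\mathbb E\langle G^k\rangle_s$ has mass one. Hence $\bar c^k$ is an $M$-bounded weight vector that sums to one. It does not depend on $v$, because the schedule is deterministic.

Set $\tilde Z=\prod_{k=1}^KZ_\infty^{k,v_{k-1}}$. For fixed $v$, the factor $Z^{k,v}_\infty$ has mean one and depends only on coordinate $k$. By independence, $\mathbb E\tilde Z=1$, and the law of $\xi_{\le K}$ under $\tilde ZP$ is
$$\tilde q(z)=\prod_{k=1}^K\frac{1+z_k\,\beta_k(v_{k-1}(z))}2. \tag{11}$$

**Step 3: the blend approaches this law.** Fix $N$ and let $R\to\infty$, with an arbitrary $M$-bounded schedule for each $R$. Fix $k\le K$ and a prefix $z\in\{\pm1\}^{k-1}$, and let $v=v_{k-1}(z)$. Define the event
$$\mathcal A=\{\mathbb E_{s_{k-1}}\mathbf 1\{\xi_{<k}=z\}>1/2\}.$$
It is known at time $s_{k-1}$. By Lemma 3(i), it differs from $\{\xi_{<k}=z\}$ with probability $o(1)$.

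Put $\tilde y_s=v+G_s^k/N$ if $|v|<1$, and $\tilde y_s=v$ otherwise. On $[s_{k-1},s_k]$, the process $\mathbf 1_{\mathcal A}(y_s-\tilde y_s)$ is a bounded martingale. Its terminal value tends to zero in probability by Lemma 3(i). Its supremum and its bracket on this interval therefore tend to zero in probability too.

On $\mathcal A$ and over this interval, the bracket of $\int g_s(y_s)\,dy_s-\int g_s(\tilde y_s)\,d\tilde y_s$ is at most
$$2\Gamma^2\big(\langle y-\tilde y\rangle+\sup|y-\tilde y|^2\,\langle\tilde y\rangle\big),$$
which tends to zero in probability. The expected bracket of $G^k$ outside the interval is
$$\mathbb E(G^k_{s_{k-1}})^2+1-\mathbb E(G^k_{s_k})^2=o(1).$$
Fact (S) now gives
$$\mathbf 1\{\xi_{<k}=z\}\Big(\log\frac{Z_{s_k}}{Z_{s_{k-1}}}-\log Z_\infty^{k,v}\Big)\to0\quad\text{in probability}.$$

Summing over the finitely many $k$ and $z$ shows that $\log Z_{s_K}-\log\tilde Z\to0$ in probability. Let $U$ be the uniform law on $\{\pm1\}^K$. The function $\mathrm{KL}(\cdot\|U)$ is uniformly continuous on the simplex. Lemma 3(ii) and data processing therefore give
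$$\mathrm{KL}(q\|p_\theta)\ge\mathrm{KL}(\tilde q\|U)-o_R(1), \tag{12}$$
uniformly over $M$-bounded schedules.

**Step 4: the idealized law is far from uniform.** A sign with mean $\beta$ has divergence at least $\beta^2/2$ from a uniform sign. The chain rule, (10) and (11) give
$$\mathrm{KL}(\tilde q\|U)\ge\frac1{2N^2}\,\mathbb E_{\tilde q}\sum_{k=0}^{K-1}\bar g_{k+1}(v_k)^2\,\mathbf 1\{|v_k|<1\}-O(1/N).$$
By Lemma 1 and a Riemann sum,
$$S_k:=\sum_{i\in\mathcal X_k}\bar g_{k+1}(i/N-1)^2\,\ell(i)\ge\frac{N^2}2\Big(\frac\pi4\mathfrak B^2-O(1/N)\Big)\ge\frac{N^2\mathfrak B^2}3$$
for large $N$, uniformly in $k$, $R$ and the schedule.

Apply Lemma 4 with $f_k(i)=\bar g_{k+1}(i/N-1)^2/S_k$ on $\mathcal X_k$. We obtain
$$\mathrm{KL}(\tilde q\|U)\ge\frac{\mathfrak B^2}6\,\mathbb E_{\tilde q}J-O(1/N),\qquad U(J\ge1/20)\ge2\eta_0.$$
If $\mathrm{KL}(\tilde q\|U)\le2\eta_0^2$, Pinsker's inequality gives $\tilde q(J\ge1/20)\ge\eta_0$. So in every case,
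$$\mathrm{KL}(\tilde q\|U)\ge\min\Big\{2\eta_0^2,\ \frac{\eta_0\mathfrak B^2}{120}-O(1/N)\Big\}.$$
Choose $N$ large, and then choose $R$ large in (12). Since $\mathfrak B\le1$, the claim holds with any $c_0\le\min\{\eta_0^2,\eta_0/240\}$. $\square$

### A.5 Proof of Theorem 1(b)

Use $\zeta_j$ and $B$ from (8), and define the linear functional $\mathcal S(F)=\sum_jF(\zeta_j)/B'(\zeta_j)$.

**Lemma 5.** *Let $\phi$ and $G$ be analytic in the unit disc, with $|\phi|,|\phi'|\le C_2$, $\operatorname{Re}G>0$ and $G(0)=1$. Then $|\mathcal S(\phi G)|\le7C_2$.*

*Proof.* For bounded analytic $F$, integrate $F/B$ over circles approaching the unit circle. The residue theorem gives $|\mathcal S(F)|\le\sup|F|$.

For $|\omega|=1$, the partial fraction expansion of $1/B$ gives
$$\mathcal S\Big(\frac1{\omega-\zeta}\Big)=\frac1{B(\omega)}-B(0),$$
which has modulus at most $2$. The function $\phi$ extends to a $C_2$-Lipschitz function on the closed disc, and
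$$\phi(\zeta)\frac{\omega+\zeta}{\omega-\zeta}=-\phi(\zeta)+2\omega\frac{\phi(\zeta)-\phi(\omega)}{\omega-\zeta}+\frac{2\omega\phi(\omega)}{\omega-\zeta}.$$
Under $\mathcal S$, the three terms contribute at most $C_2$, $2C_2$ and $4C_2$. By Herglotz's theorem, $G$ is an average of the kernels $(\omega+\zeta)/(\omega-\zeta)$ under a probability measure on the circle. $\square$

The subtraction formula for $\tanh$ shows that (4) equals
$$\tilde c_j=-B(0)\frac{(1-\zeta_j^2)^3}{\zeta_jB'(\zeta_j)}.$$
By the residue theorem,
$$\Big|1-\sum_j\tilde c_j\Big|=\Big|\frac1{2\pi i}\oint_{|\zeta|=1}\frac{B(0)(1-\zeta^2)^3}{\zeta B(\zeta)}\,d\zeta\Big|\le8\mathfrak B.$$
Thus $\sum_j\tilde c_j\ge1/2$ when $\mathfrak B\le1/16$.

Fix a law $\nu$ on $[0,1]$, and let $h(z)=\int e^{z(\rho-1/2)}\nu(d\rho)$. Then $h(0)=1$, and $\operatorname{Re}h>0$ in the strip $|\operatorname{Im}z|<\pi$. The map $z(\zeta)=2\log\frac{1+\zeta}{1-\zeta}$ sends the disc onto this strip and sends $\zeta_j$ to $a_j$. Hence $G(\zeta)=1/h(z(\zeta))$ meets the conditions of Lemma 5.

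For $\rho\in[0,1]$, put
$$\phi_\rho(\zeta)=(1-\zeta^2)^3\,\frac{z(\zeta)}\zeta\,e^{z(\zeta)(\rho-1/2)}=\frac{z(\zeta)}\zeta(1+\zeta)^{2+2\rho}(1-\zeta)^{4-2\rho}.$$
The factor $z(\zeta)/\zeta$ is analytic in the disc, with only logarithmic singularities at $\pm1$. Both exponents lie in $[2,4]$. So $\phi_\rho$ and $\phi_\rho'$ are bounded by a universal $C_2$. Lemma 5 gives
$$|\psi_\nu'(\rho)|=\Big|\sum_jc_j\frac{a_je^{a_j(\rho-1/2)}}{h(a_j)}\Big|=\frac{\mathfrak B\,|\mathcal S(\phi_\rho G)|}{\sum_j\tilde c_j}\le14C_2\mathfrak B.$$
Decrease $c_0$ so that $c_0\le\min\{1/16,\,1/(28C_2)\}$. Lemma 2 then proves the claim with $C_0=49C_2^2$. $\square$

### A.6 Proof of Theorem 2

**Part (a).** Let $T_s=\sum_jb_jH^j_s$. By (5), this martingale takes values in $[1-\delta,1+\delta]$.

The density of $P_{\theta_j}$ with respect to $P$ up to time $s$ is $H^j_s\mathcal Z_\theta/\mathcal Z_{\theta_j}$. By Girsanov's theorem, $H_s^j$ therefore equals $\mathcal Z_{\theta_j}e^{I_j(s)}$ times a factor independent of $j$. So (6) reads $c_j=b_jH^j_s/T_s$, and
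$$|c_j|\le\frac{|b_j|e^{\|a_j\|_1}}{1-\delta}.$$

By (2), $dT_s=T_s\,\Delta_s\cdot dW_s$. Hence $Z_\infty=T_\infty/T_0$, which is a function of $X$ and so equals $dq/dp_\theta$. It has mean one and lies in $[t,\kappa t]$, where $t=(1-\delta)/T_0$. Bounding $x\log x$ by its chord on this interval gives
$$\mathrm{KL}(q\|p_\theta)\le\log t+(1-t)A\le A-1-\log A. \tag{13}$$
Both inequalities are equalities for a density that takes only the values $1/A$ and $\kappa/A$.

**Part (b).** We use the characterization of best uniform approximation (Cheney, 1966, Chapter 3). Applied to (5), it gives a finitely supported signed measure on $[0,1]^m$ with total variation $1$ and total mass $\delta$ that annihilates every $e^{a_j\cdot\rho}$. Write this measure as $\frac{1+\delta}2\nu_0-\frac{1-\delta}2\nu_1$, with $\nu_0,\nu_1$ probability measures. Then
$$\int e^{a_j\cdot\rho}\,d\nu_1=\kappa\int e^{a_j\cdot\rho}\,d\nu_0\quad\text{for all }j. \tag{14}$$

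Let $\xi_1\in\{0,1\}$ have mean $(A-1)/(\kappa-1)$. Given $\xi_1$, draw $r\sim\nu_{\xi_1}$, and let the integer $\xi_2$ label the value drawn. Use construction (7) with $d=2$. The variable $\tilde Z=\kappa^{\xi_1}/A$ has mean one.

The martingales $\hat H^j=H^j/H^j_0$ are bounded above and away from zero, uniformly in $R$. By (14) and Lemma 3(i), $\hat H^j_{s_1}-\tilde Z\to0$ in probability for every $j$. Thus the supremum and the bracket of $\hat H^j-\hat H^1$ on $[0,s_1]$ tend to zero in probability. From
$$\hat H^j(u_j-u_1)=(\hat H^ju_j-\hat H^1u_1)+(\hat H^1-\hat H^j)u_1,$$
we obtain $\int_0^{s_1}|u_j-u_1|^2ds\to0$ in probability.

Every $M$-bounded feedback blend satisfies $|\Delta-u_1|\le M\sum_j|u_j-u_1|$. Since $\hat H^1=\mathcal E(\int u_1\cdot dW)$, fact (S) gives $\log Z_{s_1}-\log\tilde Z\to0$ in probability.

By Lemma 3(ii), the law of $\xi_1$ under the blend converges to its law under $\tilde ZP$, uniformly over these blends. By the equality case of (13), that law has divergence $\chi$ from the target law of $\xi_1$. Data processing and a large choice of $R$ finish the proof. $\square$

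### A.7 Proof of Theorem 3

**Part (a).** Every library in $[0,1/\alpha]$ has $\mathfrak B\ge\tanh^n(L/4)$. Theorem 1(a) therefore forces
$$n\ge\frac{\log(c_0/\varepsilon)}{2\log\coth(L/4)}.$$
Conversely, choose $n$ distinct strengths in $[0,1/\alpha]$ within distance $1$ of $1/\alpha$. Then $\mathfrak B\le\tanh^n((L+1)/4)$. For small $\varepsilon$, Theorem 1(b) gives error at most $\varepsilon$ once
$$n\ge\frac{\log(C_0/\varepsilon)}{2\log\coth((L+1)/4)}.$$
For $L\ge1$, both denominators are $\Theta(e^{-L/2})$.

**Part (b), lower bound.** Let $\tau<1$ and $n\le\tau L/2$. Put $\mu_j=-a_j\ge L$. Let $f(\rho)=\sum_jb_je^{-\mu_j\rho}$ attain (5), and regard $f$ as a function on $[0,\infty)$. Its Laplace transform is $\hat f(z)=\sum_jb_j/(z+\mu_j)$.

The rational function
$$\hat f(z)\prod_j\frac{z+\mu_j}{z-\mu_j}$$
has no poles in the closed left half-plane and vanishes at infinity. It therefore belongs to the Hardy space $H^2$ of that half-plane. So its $L^2$ norm on the line $\operatorname{Re}z=-\eta L$ is at most its norm on the imaginary axis, where its modulus is $|\hat f|$.

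For $0<\eta<1$, each ratio $|z-\mu_j|/|z+\mu_j|$ is at most $(1+\eta)/(1-\eta)$ on that line. Plancherel's theorem gives
$$\int_0^\infty e^{2\eta L\rho}f(\rho)^2d\rho\le\Big(\frac{1+\eta}{1-\eta}\Big)^{2n}\int_0^\infty f(\rho)^2d\rho.$$

Fix $T\in(\tau,1)$. Choose $\eta$ small enough that $\gamma:=2\eta T-\tau\log\frac{1+\eta}{1-\eta}>0$. Then $\int_T^\infty f^2\le e^{-\gamma L}\int_0^\infty f^2$. Since $1-\delta\le f\le1+\delta$ on $[0,1]$,
$$(1-e^{-\gamma L})(1-T)(1-\delta)^2\le e^{-\gamma L}(1+\delta)^2.$$
Thus $\log\kappa=\Omega_\tau(L)$, and so $\chi=\Omega_\tau(L)$.

**Part (b), upper bound.** Let $\tau>1$, $n=\lceil\tau L/2\rceil$ and $\beta=1/\tau$. Let $\phi_i$ be the $(i-\frac12)/n$ quantile of the density $(1-\beta\cos\phi)/\pi$ on $[0,\pi]$. Put $\omega(x)=\prod_{i=1}^n(x-\cos\phi_i)$.

Write $x=(z+z^{-1})/2$ with $|z|>1$. Then
$$\log|x-\cos\phi|=\log|z/2|-2\operatorname{Re}\sum_{k\ge1}\frac{\cos k\phi}{kz^k}.$$
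Integrating against the density gives
$$\Phi(x):=\int_0^\pi\log|x-\cos\phi|\,\frac{1-\beta\cos\phi}\pi\,d\phi=\log|z/2|+\beta\operatorname{Re}z^{-1}.$$
This extends continuously to $|z|=1$. Hence $\Phi(x)-\beta\operatorname{Re}x$ equals $-\log2$ on $[-1,1]$. On the ellipse $|z|=e^t$, it is at least $-\log2+t-\beta\sinh t$. Since $\beta<1$, we can fix $t>0$ with $t>\beta\sinh t$.

The empirical law of the $\phi_i$ converges weakly to the chosen density. So $n^{-1}\log|\omega|\to\Phi$ uniformly on the ellipse. Truncating the logarithm from below and applying Dini's theorem also gives $n^{-1}\log|\omega|\le\Phi+o(1)$ uniformly on $[-1,1]$.

Let $p$ be the polynomial of degree less than $n$ that interpolates $e^{Lx/2}$ at the zeros of $\omega$. Hermite's formula on the ellipse gives
$$1-e^{-Lx/2}p(x)=\frac1{2\pi i}\oint\frac{\omega(x)e^{-Lx/2}}{\omega(x')e^{-Lx'/2}}\,\frac{dx'}{x'-x}.$$
Since $L/(2n)\to\beta$, this has modulus at most $\exp(-n(t-\beta\sinh t-o(1)))$ on $[-1,1]$. Substituting $x=2\rho-1$ yields a polynomial $\tilde p$ of degree less than $n$ with
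$$\max_{\rho\in[0,1]}|1-e^{-L\rho}\tilde p(\rho)|\le e^{-\Omega_\tau(L)}.$$

Finally, take the library $\theta_j=1/\alpha-(j-1)h$, for $1\le j\le n$. The function
$$e^{-L\rho}\,\tilde p\big((1-e^{-h\rho})/h\big)$$
lies in the span of the $e^{a_j\rho}$. As $h\downarrow0$, it converges uniformly on $[0,1]$ to $e^{-L\rho}\tilde p(\rho)$. For small enough $h$, the library lies in $[0,1/\alpha]$ and $\delta\le e^{-\Omega_\tau(L)}$. Hence $\chi\le e^{-\Omega_\tau(L)}$.

Together with Theorem 2, these two bounds give $n_{\rm fb}(L,\varepsilon)=(\frac12+o(1))L$. $\square$
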